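\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ecc}{ecc}

\title{Short circuit walks to a random vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circuit diameter conjecture asks whether any two vertices of a $d$-dimensional polytope with $m$ facets are joined by a circuit walk of length at most $m-d$. Natura recently proved a bound that is nearly quadratic in $m-d$. We keep the polytope and the starting point arbitrary, and choose the target vertex at random, with probability proportional to the volume of its star in the barycentric subdivision. We show that the expected circuit distance to this vertex from the worst starting point is at most $\min\{m+d^2,\,m\sqrt d\}\cdot(\log m)^{O(1)}$. For $d\le\sqrt m$ this is the conjectured bound up to a polylogarithmic factor. The estimate does not depend on the size of the coefficients. The walks need not be monotone, and we do not improve the bound for a worst-case target.

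The main tool is a dimension reduction for circuit walks, which we prove by a partial coloring argument from discrepancy theory. It also gives two deterministic results. Every facet whose pyramid over the centroid contains at least an $m^{-4}$ fraction of the volume can be reached from every point in $m(\log m)^{O(1)}$ steps. Moreover, if only $k$ slacks shrink by more than a factor $m^4$ between the starting point and a target point, then the smallest face containing the target can be reached in $(d+k^2)(\log m)^{O(1)}$ steps.
\end{abstract}

\section{Introduction}

Circuit walks are the trajectories of circuit augmentation schemes, in the same way that edge walks are the trajectories of the simplex method. Let $P=\{z\in\R^d: Az\le b\}$ be a $d$-dimensional polytope given by $m$ inequalities. A \emph{circuit} is a nonzero vector that is orthogonal to $d-1$ linearly independent rows of $A$. A \emph{circuit step} moves a point of $P$ a positive distance along a circuit, and stops only when it cannot continue inside $P$. A \emph{circuit walk} is a sequence of such steps. Every edge walk is a circuit walk, but a circuit walk may also cross the interior of $P$.

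Borgwardt, Finhold, and Hemmecke~\cite{BFH15} conjectured that any vertex can be reached from any other in at most $m-d$ circuit steps. This is the circuit version of the Hirsch conjecture, which Santos~\cite{San12} disproved for edge walks. For about ten years, the general polynomial upper bounds involved a numerical parameter, such as the encoding length~\cite{DKS22}, the circuit imbalance~\cite{DKNV24}, or the straight line complexity~\cite{DKK26}. Natura~\cite{Nat26} then removed this dependence and proved the bound $O((m-d)^2\log(m-d))$. His method also gives $O(md\log m)$, as we recall in Corollary~\ref{cor:basic}. In this estimate, each of the $m$ inequalities is charged $O(d\log m)$ steps.

Even in the plane, some charge per inequality is unavoidable. Black, N\"obel, and Steiner~\cite{BNS25}, building on~\cite{BDF16}, construct polygons with a long chain of edges at rapidly decreasing scales, which a monotone circuit walk has to pass one scale at a time. They use these chains to show that shortest monotone circuit walks on polygons are NP-hard to approximate within a factor $m^{1-\varepsilon}$. In dimension $d$, the known arguments spend about $d$ steps on each scale of such a chain. The question addressed here is whether this factor $d$ is necessary, or whether a walk can pass many scales at essentially the price that it would pay in fixed dimension.

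\subsection*{Our results.}

Throughout, $\Ot(\cdot)$ hides a factor $C(\log m)^C$ for an absolute constant $C$. The entries of $A$ and $b$ are arbitrary real numbers, and $P$ need not be simple.

\paragraph*{Walks to a random vertex.}
Consider the barycentric subdivision of $P$ whose vertices are the centroids of the faces of $P$. Each of its full-dimensional simplices contains exactly one vertex of $P$. A \emph{random vertex} is obtained by choosing one of these simplices with probability proportional to its volume, and taking the vertex of $P$ that it contains. This distribution is affinely invariant and gives every vertex positive probability, but it is in general not uniform. For a vertex $t$, let $\ecc(t)$ be the least $\ell$ such that \emph{every} point of $P$ has a circuit walk of length at most $\ell$ to $t$.

\begin{theorem}\label{thm:main}
Let $P$ be a $d$-dimensional polytope given by $m$ inequalities, and let $t$ be a random vertex of $P$ in the above sense. Then
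\[
\mathbb{E}[\ecc(t)]=\Ot\bigl(\min\{m+d^2,\ m\sqrt d\}\bigr).
\]
\end{theorem}

Thus, for a random target, the charge per inequality drops from $\Ot(d)$ to $\Ot(\sqrt d)$ in every dimension, and to $\Ot(1)$ when $d\le\sqrt m$. Markov's inequality gives the following consequence.

\begin{corollary}
If $d\le\sqrt m$, then with probability at least $1-1/\log m$ a random vertex can be reached from every point of $P$ in $\Ot(m)$ circuit steps.
\end{corollary}

In particular, some vertex can be reached quickly from everywhere. For edge walks this would bound the diameter. For circuit walks it does not, because the reverse of a circuit step need not be a circuit step.

\paragraph*{Walks to a large facet.}
Theorem~\ref{thm:main} follows from two deterministic statements. The first says that on the way to a large facet, the cost of the dimension and the cost of the inequalities add up instead of multiplying. The \emph{slack} of the $i$-th inequality at $z$ is $b_i-A_iz$.

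\begin{theorem}\label{thm:facet}
Let $c$ be the centroid of $P$, and let $F$ be a facet with $\vol(\conv(F\cup\{c\}))\ge m^{-4}\vol(P)$. Let $k$ be the number of inequalities whose slack at the centroid of $F$ is less than $m^{-3}$ times their slack at $c$. Then every point of $P$ has a circuit walk of length $\Ot(d+k)$ to a point of $F$. In particular, $\Ot(m)$ steps suffice.
\end{theorem}

The difficulty is that a large facet may be surrounded by $k$ facets that are almost parallel to it, at $k$ widely separated scales. Each of them can intercept the walk.

\paragraph*{Walks along which few slacks shrink.}
The second statement applies to faces of any dimension and size.

\begin{theorem}\label{thm:few}
Let $x,y\in P$. Suppose that for all but $k$ inequalities, the slack at $x$ is at most $m^4$ times the slack at $y$. Then there is a circuit walk of length $\Ot(d+k^2)$ from $x$ to the smallest face of $P$ containing $y$.
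\end{theorem}

\paragraph*{Reduction to low dimension.}
Both statements rest on Theorem~\ref{thm:reduction} below. Roughly speaking, if only $k$ slacks have to shrink substantially, then $\Ot(d)$ preparatory steps allow the rest of the walk to take place in a section of $P$ of dimension $k+(\log m)^{O(1)}$. All circuits of this section are circuits of $P$.

The proof uses two earlier ideas. Lemmas~\ref{lem:approach} and~\ref{lem:hit} are versions of the norm reduction and elimination steps of Natura~\cite{Nat26}, the first of which goes back to Dadush, Koh, Natura, and V\'egh~\cite{DKNV24}. Lemma~\ref{lem:gauss} adapts the Gaussian projection argument of Rothvoss~\cite{Rot17} for partial colorings.

\paragraph*{Organization.}
Section~\ref{sec:overview} introduces the notation, states the dimension reduction, and explains how Theorems~\ref{thm:few} and~\ref{thm:main} follow. Section~\ref{sec:proofs} proves the dimension reduction and Theorem~\ref{thm:facet}. The proofs of statements marked $(\ast)$ are in Appendix~\ref{sec:missing}.

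\section{Overview of the proof}\label{sec:overview}

We identify each point with its vector of slacks. Then $P=(x^0+W)\cap\R^m_{\ge0}$, where $x^0\in P$ and $W$ is the column space of $A$. The circuits are the nonzero vectors of $W$ with inclusion-minimal support. Every face of $P$ has the same form, and a circuit walk in a face is a circuit walk in $P$. Inequalities between vectors are meant coordinatewise, and $x_I$ is the restriction of $x$ to the coordinates in $I$.

Our arguments use $m$ only as an upper bound on the number of coordinates and on $d+1$. We may therefore assume that $m$ exceeds any given absolute constant. Set
\[
\lambda:=\ln m\qquad\text{and}\qquad R:=16m.
\]

\begin{definition}
Let $x,y\in P$.
\begin{enumerate}
\item A coordinate $i$ is \emph{settled} for $(x,y)$ if $x_i\le Ry_i$.
\item We write $U(x,y):=\{g\in W:\supp(g)\subseteq\supp(x-y)\}$ and $\nu(x,y):=\dim U(x,y)$.
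\item A circuit walk is \emph{confined to $(x,y)$} if it starts at $x$ and uses only circuits in $U(x,y)$.
\end{enumerate}
\end{definition}

If $x',y'\in x+U(x,y)$, then $U(x',y')\subseteq U(x,y)$. We use this without further mention when we concatenate confined walks.

The first lemma says that a walk can approach any target up to a polynomial factor in each coordinate. It pays $O(\nu(x,y))$ steps for each bit of accuracy.

\begin{lemma}[$\ast$]\label{lem:approach}
Let $x,y\in P$ and $\rho\ge2$, and set $u:=2m(y+x/\rho)$. There is a walk confined to $(x,y)$, of length $O(\nu(x,y)\log(m\rho))$, that ends at a point $x'\le u$. Every point $w$ of this walk satisfies $w\le\max\{x,u\}$. In particular, $x'_i\le4my_i$ for every $i$ with $x_i\le\rho y_i$.
\end{lemma}

The second lemma makes progress even if the number of bits is unbounded.

\begin{lemma}[$\ast$]\label{lem:hit}
Let $x,y\in P$, and suppose that $x_j>8Ry_j$ for some $j$. There is a walk confined to $(x,y)$, of length $O(\nu(x,y)\log m)$, whose endpoint $x'$ has the following properties:
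\begin{enumerate}
\item Every coordinate that is settled for $(x,y)$ is settled for $(x',y)$.
\item We have $x'_i=0$ for some $i$ that is not settled for $(x,y)$.
\end{enumerate}
\end{lemma}

Each application of Lemma~\ref{lem:hit} settles at least one more coordinate. Once the lemma no longer applies, the current point is at most $8Ry$, so it vanishes wherever $y$ does. This proves the following form of Natura's bound.

\begin{corollary}\label{cor:basic}
If at most $k$ coordinates are not settled for $(x,y)$, then $x$ has a circuit walk of length $O(k\,\nu(x,y)\log m)$ to the smallest face containing $y$. In particular, $\ecc(t)=O(md\log m)$ for every vertex $t$.
\end{corollary}

We improve on this by making $\nu(x,y)$ small. To do so, we move both the current point and the target. The current point has to move by circuit steps. The target is only a device of the proof, so it may move freely as long as its important coordinates do not change.

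\begin{theorem}[Dimension reduction]\label{thm:reduction}
Let $x,y\in P$, and let $S$ and $K$ be disjoint sets of coordinates. Suppose that all coordinates in $S$ are settled for $(x,y)$, and that
\begin{equation}\label{eq:harmless}
\text{every $u\in y+W$ with $u_K=y_K$ and $u_S\ge0$ lies in $P$.}
\end{equation}
Then there are a walk confined to $(x,y)$, of length $\Ot(\nu(x,y))$ and with endpoint $x'$, and a point $y'\in P\cap(x+U(x,y))$ such that:
\begin{enumerate}
\item $y'_K=y_K$ and $y'_S\le e^{\lambda^{13}}y_S$.
\item All coordinates in $S$ are settled for $(x',y')$.
\item $\nu(x',y')\le|K|+\lambda^{10}+1$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:harmless} holds trivially if $S\cup K$ contains all coordinates. This case already gives Theorem~\ref{thm:few}.

\begin{proof}[Proof of Theorem~\ref{thm:few} assuming Theorem~\ref{thm:reduction}]
Let $K$ consist of the $k$ exceptional coordinates, and let $S$ be its complement. We settle $S$ by Lemma~\ref{lem:approach} with $\rho=m^4$, and then apply Theorem~\ref{thm:reduction}. This takes $\Ot(d)$ steps. For the resulting pair $(x',y')$, at most $k$ coordinates are unsettled and $\nu(x',y')\le k+\lambda^{10}+1$. By Corollary~\ref{cor:basic}, another $\Ot(k^2)$ steps lead to the smallest face containing $y'$. By~(i), $y'$ vanishes wherever $y$ does, so this face is contained in the smallest face containing $y$.
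\end{proof}

Next we turn to random vertices. The simplices of the barycentric subdivision correspond to the flags $P=F_0\supset F_1\supset\dots\supset F_d=\{t\}$. Let $c^l$ be the centroid of $F_l$. Choosing a simplex by volume is the same as choosing each $F_{l+1}$ among the facets of $F_l$ with probability proportional to the volume of $\conv(F_{l+1}\cup\{c^l\})$.

We use the classical fact that a nonnegative affine function on an $r$-dimensional convex body is at most $r+1$ times its value at the centroid. In particular,
\begin{equation}\label{eq:centroid}
x\le m\,c^l\qquad\text{for all }x\in F_l.
\end{equation}
Along a random flag, a fixed slack rarely shrinks by a large factor.

\begin{lemma}[$\ast$]\label{lem:flag}
Fix a coordinate $j$, condition on $F_0,\dots,F_a$, and let $q\ge0$ be an integer with $40q\le\dim F_a$. With probability at least $1/2$, we have $c^l_j\ge m^{-2}c^a_j$ for all $l$ with $a\le l\le a+q$.
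\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorems~\ref{thm:facet} and~\ref{thm:few}]
Call the passage from $F_{l-1}$ to $F_l$ \emph{move $l$}. Since $F_{l-1}$ has at most $m$ facets, the volume condition of Theorem~\ref{thm:facet} fails at a given move with probability at most $m^{-3}$. Hence it fails at some move with probability at most $m^{-2}$. By Corollary~\ref{cor:basic}, this event contributes $O(\log m)$ to the expectation. It remains to bound $\ecc(t)$ for flags that satisfy the volume condition at every move.

For a power of two $r\le2d$, let \emph{stage $r$} consist of the moves $l$ with $r/2<\dim F_{l-1}\le r$. Fix a nonempty stage, and let $F_{\tau_0}$ be the face at which it begins. For a coordinate $j$, let $\tau_{i+1}$ be the first $l>\tau_i$ with $c^l_j<m^{-2}c^{\tau_i}_j$, if there is one. We let $j$ put a \emph{mark} on each of the moves $\tau_1,\tau_2,\dots$ that belongs to the stage.

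Suppose that move $\tau_i+1$ belongs to the stage. Lemma~\ref{lem:flag} with $q=\lfloor r/80\rfloor$ shows that, with conditional probability at least $1/2$, either $\tau_{i+1}$ does not exist or $\tau_{i+1}-\tau_i>r/80$. Fewer than $80$ such long gaps fit into the stage. Thus $j$ places at most $160$ marks in expectation, and the total number $N$ of marks in the stage satisfies $\mathbb{E}[N]\le160m$.

Suppose that $j$ has no mark on the moves $a+1,\dots,b$ of the stage, and let $\tau_i$ be the last of its times with $\tau_i\le a$. By~\eqref{eq:centroid},
\begin{equation}\label{eq:unmarked}
c^b_j\ge m^{-2}c^{\tau_i}_j\ge m^{-3}c^a_j.
\end{equation}

Call a move \emph{heavy} if it carries more than $\sqrt r$ marks. Cut each maximal run of the other moves into blocks, closing a block as soon as it has at least $\sqrt r$ marks. Every block then has at most $2\sqrt r$ marks. The total number of heavy moves and blocks is at most $\min\{r,\,1+3N/\sqrt r\}$.

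A heavy move $l$ with $k$ marks can be carried out from any point of $F_{l-1}$ in $\Ot(r+k)$ steps, by~\eqref{eq:unmarked} and Theorem~\ref{thm:facet} applied to $F_{l-1}$. Now consider a block that leads from $F_a$ to $F_b$. By~\eqref{eq:centroid} and~\eqref{eq:unmarked}, every $x\in F_a$ satisfies $x_j\le m^4c^b_j$ for all but $2\sqrt r$ coordinates. So Theorem~\ref{thm:few}, applied to $F_a$, leads from $x$ to $F_b$ in $\Ot(r)$ steps.

Altogether, from any starting point the stage takes
\[
\Ot\bigl(N+\min\{r^2,\ r+N\sqrt r\}\bigr)
\]
steps. The expectation of this quantity is $\Ot(\min\{m+r^2,\,m\sqrt r\})$. Summing over the $O(\log m)$ stages finishes the proof.
\end{proof}

\subsection{Overview of the dimension reduction}

To decrease $\nu(x,y)$, we need $x$ and $y$ to agree exactly in many linearly independent coordinates. The target may move within a polytope $Y$ on which the coordinates in $K$ are fixed. Our only control over $x$ is Lemma~\ref{lem:approach}: we choose a point $w\in Y$, and the walk ends at some point that is at most $4mw$ on $S$.

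We choose $w$ close to a vertex of $Y$ that has a large normal cone. Its distance from this vertex is chosen so that $Y$ looks essentially like a cone over a long range of scales. There are then two possibilities for the facets that bound $Y$ near $w$.

If in many directions these facets satisfy $x_i\le w_i$, we push the target towards them until many of its coordinates drop to the values $x_i$. Otherwise, many of these facets satisfy $w_i<x_i\le4mw_i$. In that case we move the target away from the vertex. Each such coordinate grows past $x_i$, and many of them do so at almost the same moment. In both cases, a partial coloring argument produces many exact equalities at once. One round removes a $1/\lambda^{10}$ fraction of the excess dimension, so polylogarithmically many rounds suffice.

For Theorem~\ref{thm:facet}, we sort the almost parallel facets by the distance from $F$ at which they become relevant. We reduce the dimension to about their number, split them at the median, and treat the two halves recursively.

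\section{Formal statements and proofs}\label{sec:proofs}

We begin with the partial coloring argument. For a subspace $Z$ of a Euclidean space, $\pi_Z$ denotes the orthogonal projection onto $Z$. We use Gaussian concentration in the following form~\cite{Led01}. If $G$ is a centered Gaussian vector with covariance $\gamma^2I$, then a $1$-Lipschitz function of $G$ exceeds its median by more than $\gamma u$ with probability at most $e^{-u^2/2}$.

\begin{lemma}\label{lem:gauss}
Let $E$ be a Euclidean space, and let
\[
L=\{g\in E:|\ip{b_i}{g}|\le\tfrac12\text{ for all }i\in H\},\qquad
M=\{g\in E:|\ip{b_i}{g}|\le r_i\text{ for all }i\in B\},
\]
where $|H|,|B|\le m$, all $r_i\ge0$, and $\|b_i\|\le\sigma$ for $i\in H$. Suppose that there is a subspace $Z\subseteq E$ of dimension $s\ge\lambda^2$ such that
\[
\|\pi_Zg\|\le\frac{\sqrt s}{\sigma\lambda}\qquad\text{for all }g\in L\cap M.
\]
Then there is $g\in L\cap M$ for which the vectors $b_i$ with $i\in B$ and $|\ip{b_i}{g}|=r_i$ span a space of dimension at least $s/\lambda^2$.
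\end{lemma}

\begin{proof}
Set $\gamma:=1/(6\sigma\sqrt\lambda)$ and $q:=\lfloor s/\lambda^2\rfloor\ge1$. Let $G$ be a centered Gaussian vector in $E$ with covariance $\gamma^2I$.

Fix a subspace $T$ spanned by at most $q$ of the vectors $b_i$, $i\in B$. By Markov's inequality, $\|\pi_TG\|\le2\gamma\sqrt q$ with probability at least $3/4$. For $i\in H$, the variable $\ip{b_i}{\pi_{T^\perp}G}$ is Gaussian with standard deviation at most $1/(6\sqrt\lambda)$. Hence $\pi_{T^\perp}G\notin L$ with probability at most $2me^{-9\lambda/2}\le1/4$. The distance from $G$ to $L\cap T^\perp$ therefore has median at most $2\gamma\sqrt q$. By concentration, it exceeds $5\gamma\sqrt{\lambda q}$ with probability at most $e^{-9\lambda q/2}$.

There are at most $(m+1)^q\le e^{2\lambda q}$ choices of $T$. Moreover, Chebyshev's inequality gives $\|\pi_ZG\|\ge\gamma\sqrt s/2$ with probability at least $1/2$. We can thus fix an outcome $G$ that satisfies this inequality and is within distance $5\gamma\sqrt{\lambda q}\le5\gamma\sqrt{s/\lambda}$ of every set $L\cap T^\perp$.

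Let $g$ be the point of $L\cap M$ closest to $G$. By the assumption on $Z$,
\[
\|G-g\|\ge\|\pi_ZG\|-\|\pi_Zg\|\ge\gamma\sqrt s\Bigl(\frac12-\frac6{\sqrt\lambda}\Bigr)>5\gamma\sqrt{s/\lambda}.
\]
Let $T$ be the span of the vectors $b_i$ with $i\in B$ and $|\ip{b_i}{g}|=r_i$. By convexity, $g$ remains the closest point to $G$ if we discard the other constraints of $M$. The resulting set contains $L\cap T^\perp$. So the distance from $G$ to $L\cap T^\perp$ is at least $\|G-g\|$, which forces $\dim T>q$.
\end{proof}

The subspace $Z$ will be supplied by the following observation.

\begin{observation}[$\ast$]\label{obs:singular}
Let $b_1,\dots,b_n$ be vectors of norm at most $1$ that span a parallelepiped of $n$-dimensional volume at least $\theta^n$, where $0<\theta\le1$. Then there is a subspace $Z$ of dimension $\lceil n/2\rceil$ such that for all $g$,
\[
\|\pi_Zg\|\le\frac{2\sqrt n}{\theta^2}\max_i|\ip{b_i}{g}|.
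\]
\end{observation}

We also need a consequence of John's theorem and the Dvoretzky--Rogers lemma~\cite{Joh48,DR50}. For every finite spanning set of a $p$-dimensional real vector space, there is an inner product in which all of the vectors have norm at most $1$, and some $p$ of them span a parallelepiped of volume at least $\sqrt{p!/p^p}\ge e^{-p/2}$.

We can now prove the geometric statement behind one round of the reduction. Note that the point $w$ has to be chosen before $x$ is known.

\begin{lemma}\label{lem:round}
Let $n\le m$, and let $V\subseteq\R^n$ be a subspace of dimension $p\ge\lambda^{10}$ such that $Y:=(\mathbf 1+V)\cap\R^n_{\ge0}$ is bounded. There is $w\in Y$ with $w\ge e^{-3\lambda^2}\mathbf 1$ that has the following property. For every $x\in\R^n$ with $0\le x\le4mw$, there is $y\in Y$ such that:
\begin{enumerate}
\item $x\le Ry$.
\item We have $y_i=x_i$ for at least $p/\lambda^{10}$ coordinates $i$ that are linearly independent as functionals on $V$.
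\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i$ be the $i$-th coordinate functional on $V$. Fix a volume form on the dual space of $V$. For a set $I$ of $p$ indices, let $\Delta_I$ be the absolute value of the determinant of $(a_i)_{i\in I}$, and set $\Delta:=\max_I\Delta_I$.

We first choose a vertex. The polar of $Y-\mathbf 1$ is the polytope $\conv(-a_1,\dots,-a_n)$, which contains the origin in its interior. Its volume is therefore at least $\Delta/p!$. By Carath\'eodory's theorem, it is covered by the simplices $\conv(\{0\}\cup\{-a_i:i\in I\})$ for which the $p$ points $-a_i$ lie on a common facet. There are at most $m^p$ such simplices, and the facets of the polar correspond to the vertices of $Y$. Hence there are a vertex $v$ of $Y$ and a set $I$ with
\begin{equation}\label{eq:fat}
v_I=0\qquad\text{and}\qquad\Delta_I\ge m^{-p}\Delta.
\end{equation}

Next we choose a scale. For $0<t\le1$ define
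\[
y(t):=\frac{v+t\mathbf 1}{1+t}\in Y,\qquad
\omega_i(t):=1+\frac{v_i}{t},\qquad
D(t):=\max_I\frac{\Delta_I}{\prod_{i\in I}\omega_i(t)}.
\]
Each $\omega_i$ is nonincreasing, so $D$ is nondecreasing. By~\eqref{eq:fat}, we have $e^{-\lambda p}\Delta\le D(t)\le\Delta$. Among the values $t=m^{-2j}$ with $j=0,\dots,\lceil\lambda\rceil$, there are thus two consecutive ones, $t_0$ and $t_1=m^2t_0$, with $D(t_1)\le e^pD(t_0)$. Set $w:=y(t_0)$. Then $w\ge(t_0/2)\mathbf 1\ge e^{-3\lambda^2}\mathbf 1$.

Choose the inner product described before the lemma for the vectors $a_i/\omega_i(t_1)$. We use it to identify $V$ with its dual and to measure volumes. This does not affect the ratio $D(t_1)/D(t_0)$. Writing $b_i(t):=a_i/\omega_i(t)$, we obtain
\begin{equation}\label{eq:john}
\|b_i(t)\|\le1\quad\text{for all $i$ and all }t\le t_1,\qquad\text{and}\qquad D(t_0)\ge e^{-3p/2}.
\end{equation}
For $g\in V$, the two points $y^\pm:=y(t)\pm\frac{t}{1+t}\,g$ lie in $\mathbf 1+V$ and have coordinates
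\begin{equation}\label{eq:pm}
y^\pm_i=y_i(t)\bigl(1\pm\ip{b_i(t)}{g}\bigr).
\end{equation}
In particular, if $|\ip{b_i(t)}{g}|=|1-x_i/y_i(t)|$, then $y^+_i=x_i$ or $y^-_i=x_i$.

Now let $x$ be given. Set $H:=\{i:x_i>w_i\}$ and $\sigma:=\lambda^{-2}$. We greedily select vectors $b_i(t_0)$ with $i\in H$, each at distance at least $\sigma$ from the span of those selected before, for as long as this is possible. Let $J$ be the set of selected indices.

\smallskip
\textbf{Case 1. $|J|<p/4$.}
Let $E$ be the orthogonal complement of the selected vectors in $V$. By the greedy rule, $\|\pi_Eb_i(t_0)\|\le\sigma$ for all $i\in H$. We apply Lemma~\ref{lem:gauss} in $E$ to the vectors $\pi_Eb_i(t_0)$. We use the set $H$, its complement $B$, and the widths $r_i:=1-x_i/w_i\in[0,1]$.

Every $g\in L\cap M$ satisfies $|\ip{b_i(t_0)}{g}|\le1$ for all $i$. By~\eqref{eq:john} and Observation~\ref{obs:singular}, there is a subspace of $V$ of dimension at least $p/2$ onto which every such $g$ has a projection of norm at most $2e^3\sqrt p$. Let $Z$ be the intersection of this subspace with $E$. Its dimension $s$ is at least $p/4$, and for $g\in L\cap M$ we get
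\[
\|\pi_Zg\|\le4e^3\sqrt s\le\frac{\sqrt s}{\sigma\lambda}.
\]
Let $g$ be the vector given by Lemma~\ref{lem:gauss}, and consider the points $y^\pm$ for $t=t_0$. By~\eqref{eq:pm}, we have $y^\pm_i\ge w_i/2$ for $i\in H$ and $y^\pm_i\ge x_i$ for $i\notin H$. So both points lie in $Y$ and satisfy~(i). One of them agrees with $x$ in at least $s/(2\lambda^2)\ge p/\lambda^{10}$ independent coordinates.

\smallskip
\textbf{Case 2. $|J|\ge p/4$.}
For $i\in J$ we have
\[
\sigma\le\|b_i(t_0)\|\le\frac{\omega_i(t_1)}{\omega_i(t_0)}\le\frac1{\omega_i(t_0)}+\frac1{m^2},
\]
and hence $\omega_i(t_0)\le2/\sigma$. Since $w_i\le t_0\,\omega_i(t_0)$, it follows that
\[
y_i(t_0)<x_i\le4mw_i\le8m\lambda^2t_0\le t_1/2\le y_i(t_1).
\]
So for each $i\in J$, the function $y_i$ takes the value $x_i$ somewhere in $[t_0,t_1]$.

Set $\eta:=\lambda^{-6}$. The interval $[\ln t_0,\ln t_1]$ has length $2\lambda$, so it is covered by at most $3\lambda^7$ intervals of length $\eta$. Also, $\ln y_i(t)$ is a $1$-Lipschitz function of $\ln t$. By the pigeonhole principle, there are $t\in[t_0,t_1]$ and $B\subseteq J$ with $|B|\ge p/(12\lambda^7)$ such that
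\[
r_i:=|1-x_i/y_i(t)|\le2\eta\qquad\text{for all }i\in B.
\]

The vector $b_i(t)$ is a multiple of $b_i(t_0)$ by a factor of at least $1$. By the greedy rule, the vectors $b_i(t)$ with $i\in B$ therefore span a parallelepiped of volume at least $\sigma^{|B|}$. Observation~\ref{obs:singular} gives a subspace $Z$ of dimension $s=\lceil|B|/2\rceil\ge\lambda^2$ such that
\[
\|\pi_Zg\|\le\frac{4\eta\sqrt{|B|}}{\sigma^2}\le\frac{\sqrt s}{\lambda}
\]
whenever $|\ip{b_i(t)}{g}|\le r_i$ for all $i\in B$.

We apply Lemma~\ref{lem:gauss} in $V$ to the vectors $b_i(t)$. This time $L$ is defined by all $n$ indices, with the norm bound $1$ from~\eqref{eq:john}. By~\eqref{eq:pm}, the resulting points satisfy $y^\pm\ge y(t)/2\ge w/4$. So both lie in $Y$ and satisfy~(i). One of them agrees with $x$ in at least $s/(2\lambda^2)\ge p/(48\lambda^9)\ge p/\lambda^{10}$ independent coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
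Call $\nu(x,y)-|K|-1$ the \emph{excess} of the current pair $(x,y)$. We perform the following round as long as the excess is at least $\lambda^{10}$.

Let $I:=S\cap\supp(x-y)$. Since the coordinates in $S$ are settled, we have $y_i>0$ for all $i\in I$. Set
\[
V:=\Bigl\{g\in U(x,y):\ g_K=0,\ \sum_{i\in I}g_i/y_i=0\Bigr\},\qquad
Y:=\{u\in y+V:u_I\ge0\}.
\]
The dimension $p$ of $V$ is at least the excess, and $Y\subseteq P$ by~\eqref{eq:harmless}. As $P$ is bounded, the map $g\mapsto g_I$ is injective on $V$. Hence the map $u\mapsto(u_i/y_i)_{i\in I}$ identifies $Y$ with a polytope as in Lemma~\ref{lem:round}. Let $w\in Y$ be the point given by that lemma. Then $x_I\le Re^{3\lambda^2}w_I$.

By Lemma~\ref{lem:approach}, a walk of length $O(\nu(x,y)\lambda^2)$ that is confined to $(x,w)$ leads to a point $x'$ with $x'_I\le4mw_I$. Lemma~\ref{lem:round} now gives $y'\in Y$ such that $x'_I\le Ry'_I$, and such that $x'$ and $y'$ agree in at least $p/\lambda^{10}$ coordinates that are independent on $V$. These coordinates are also independent on $U(x,y)$, and so
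\[
\nu(x',y')\le\nu(x,y)-p/\lambda^{10}.
\]
The coordinates in $S\setminus I$ have not changed, so all of $S$ is settled for $(x',y')$. By the definition of $V$, we have $y'_K=y_K$ and $y'_S\le my_S$. In particular, \eqref{eq:harmless} holds for $y'$, and we may continue with the pair $(x',y')$.

Each round multiplies the excess by at most $1-\lambda^{-10}$. As the excess is initially less than $m$, there are at most $\lambda^{11}+1$ rounds. This gives the bound on the length of the walk. It also shows that the coordinates of the target in $S$ grow by a total factor of at most $m^{\lambda^{11}+1}\le e^{\lambda^{13}}$.
\end{proof}

It remains to prove Theorem~\ref{thm:facet}. We delete the coordinates that vanish on all of $P$, and rescale the others so that $c=\mathbf 1$. This does not change the circuit walks. Let $f$ be a coordinate with $F=\{x\in P:x_f=0\}$. We call $x_f$ the \emph{height} of $x$. Let $\varphi$ be the centroid of $F$, and set $\Gamma:=m^6$. The volume condition is used only in the following observation.

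\begin{observation}\label{obs:parallel}
For every $x\in P$ and every coordinate $j$, we have $|x_j-x_f|\le\Gamma\varphi_j$.
\end{observation}

\begin{proof}
Let $Q:=\conv(F\cup\{c\})$ and $\psi(x):=x_j-x_f$. Then $\psi(c)=0$, and $0\le\psi\le d\varphi_j$ on $F$. So the range of $\psi$ on $Q$ has length at most $d\varphi_j$. We may assume that $\psi$ is not constant on $P$. Let $\ell$ be the length of its range on $P$, and let $\alpha$ be the largest volume of a section of $P$ by a level set of $\psi$. With a suitable normalization of these volumes, we have $\vol(Q)\le d\varphi_j\alpha$ and $\vol(P)\ge\ell\alpha/d$. The second inequality holds because $P$ contains the pyramids over the largest section with apices at a minimizer and a maximizer of $\psi$. Hence $\ell\le d^2m^4\varphi_j\le\Gamma\varphi_j$. Since the range contains $0$, the claim follows.
\end{proof}

For $y\in P$, call a coordinate $j$ \emph{deep for $y$} if $2\Gamma\varphi_j\le y_f$. The coordinate $f$ is always deep. By Observation~\ref{obs:parallel},
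\begin{equation}\label{eq:deep}
\tfrac12y_f\le u_j\le\tfrac32y_f\qquad\text{if $j$ is deep for $y$, and $u\in P$ has height $y_f$.}
\end{equation}
Thus the deep coordinates simply follow the height, and the recursion does not have to count them.

\begin{claim}\label{claim:descent}
Let $x,y\in P$, and let $K$ be a set of coordinates. Suppose that every coordinate outside $K$ is settled for $(x,y)$ or deep for $y$, and that $y_j\ge\varphi_j|K|/m$ for all $j\in K$. Then there is a walk confined to $(x,y)$, of length $\Ot(\nu(x,y)+|K|+1)$, that ends at a point $x'\le Ry$.
\end{claim}

\begin{proof}
We describe a recursive procedure and count its steps at the end. Let $\beta:=y_f$, and let $S$ be the set of coordinates outside $K$ that are not deep for $y$.

We first apply Theorem~\ref{thm:reduction} with the sets $S$ and $K\cup\{f\}$. To check~\eqref{eq:harmless}, let $u\in y+W$ agree with $y$ on $K\cup\{f\}$ and satisfy $u_S\ge0$. Only deep coordinates of $u$ could be negative. If $\beta>0$, then by~\eqref{eq:deep} no deep coordinate vanishes at a point of $P$ on the segment from $y$ to $u$, so this segment never leaves $P$. If $\beta=0$, then every deep coordinate equals the height on $P$, and hence on $y+W$. In both cases $u\in P$.

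The reduction yields a new pair that satisfies the assumptions of the claim with the same $K$, $S$, and $\beta$. By Theorem~\ref{thm:reduction}(i) and~\eqref{eq:deep}, the new target is at most $e^{\lambda^{13}}y$ in every coordinate. So once all coordinates are settled for the new target, Lemma~\ref{lem:approach} settles them for the old target in $\Ot(\nu(x,y))$ further steps. From now on, $(x,y)$ denotes the new pair, for which
\begin{equation}\label{eq:small}
\nu(x,y)\le|K|+\lambda^{10}+2.
\end{equation}

\smallskip
\textbf{Case 1. $K=\emptyset$.}
If $x\le8Ry$, then Lemma~\ref{lem:approach} finishes the walk. Otherwise we apply Lemma~\ref{lem:hit}. It keeps $S$ settled and ends at a point $x'$ with $x'_i=0$ for some deep coordinate $i$. By Observation~\ref{obs:parallel}, $x'_f\le\Gamma\varphi_i\le\beta/2$. Every deep coordinate $j$ then satisfies $x'_j\le\beta\le2y_j$, so $x'\le Ry$.

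\smallskip
\textbf{Case 2. $K\neq\emptyset$.}
Choose a median $\varphi^*$ among the numbers $\varphi_j$ with $j\in K$. Then
\[
K_1:=\{j\in K:\varphi_j>\varphi^*\}\qquad\text{and}\qquad K_2:=\{j\in K:\varphi_j<\varphi^*\}
\]
both have size at most $|K|/2$. Set $\beta_1:=\max\{\beta,2\Gamma\varphi^*\}$. Our first goal is to reach a point $x^1$ with
\begin{equation}\label{eq:half}
x^1_f\le R\beta_1\qquad\text{and}\qquad x^1_S\le R^2y_S.
\end{equation}

If $x_f\le2\beta_1$, we take $x^1:=x$. Otherwise, let $y^1=(1-\tau)y+\tau x$ be the point of height $\beta_1$ on the segment from $y$ to $x$. Then $\tau\le1/2$, and so $y^1_j\ge y_j/2\ge\varphi_j|K_1|/m$ for $j\in K_1$. The coordinates in $S$ are settled for $(x,y^1)$, because $y^1\ge\min\{x,y\}$. All other coordinates outside $K_1$ are deep for $y^1$. We may therefore call the procedure for $(x,y^1,K_1)$. It ends at a point $x^1\le Ry^1$. This point satisfies~\eqref{eq:half}, since $y^1_S\le\max\{x_S,y_S\}\le Ry_S$.

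Now consider $j\in K\setminus K_2$ that is not deep for $y$. Then $\beta_1\le2\Gamma\varphi_j$, and Observation~\ref{obs:parallel} gives
\[
x^1_j\le R\beta_1+\Gamma\varphi_j\le3R\Gamma\varphi_j\le3R\Gamma m\,y_j.
\]
So Lemma~\ref{lem:approach} with $\rho=3R\Gamma m$ leads from $x^1$ to a point $x^2$ at which these coordinates and those in $S$ are settled for the target $y$. Every coordinate outside $K_2$ is now settled or deep. We finish by calling the procedure for $(x^2,y,K_2)$.

\smallskip
Apart from its recursive calls, a call with input $(x,y,K)$ uses $\Ot(\nu(x,y))$ steps. By~\eqref{eq:small}, the input pair of each of its recursive calls has $\nu\le|K|+\lambda^{10}+2$. The recursion has depth $O(\log m)$, and the sets $K$ on each level are disjoint. There are at most $2|K|+1$ calls in total, because every call in Case~2 discards at least one element of its set. Summing over all calls gives the stated length.
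\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:facet}]
Let $x\in P$ and $K:=\{j:\varphi_j<m^{-3}\}$, so that $|K|=k$. For $j\notin K$, inequality~\eqref{eq:centroid} gives $x_j\le m\le m^4\varphi_j$. Hence Lemma~\ref{lem:approach} settles all these coordinates for the target $\varphi$ in $O(d\log m)$ steps. Claim~\ref{claim:descent} with $y=\varphi$ then leads to a point $x'\le R\varphi$ in $\Ot(d+k)$ steps. As $\varphi_f=0$, this point lies in $F$.
\end{proof}

\section{Concluding remarks}

Our results fall short of a nearly linear bound on the circuit diameter. For a worst-case target, nearly all slacks may shrink at every move of a flag leading to it, and the facets in the flag may have tiny volume. For instance, the optimal vertex in the hard instances of~\cite{BNS25} lies only on very short edges. Our walks also need not be monotone, because the dimension reduction moves towards auxiliary points that are unrelated to any objective.

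For a random target, the remaining loss comes from repeating the dimension reduction for each block of the flag. Theorem~\ref{thm:reduction} produces a low-dimensional section that contains one target, whereas following a flag would require a section that meets many of its faces in a controlled way. We expect that this loss can be avoided.

\begin{conjecture}
In every dimension, a random vertex $t$ of a polytope given by $m$ inequalities satisfies $\mathbb{E}[\ecc(t)]=\Ot(m)$.
\end{conjecture}

\appendix

\section{Missing proofs}\label{sec:missing}

We use the conformal decomposition theorem~\cite{Roc69}. Every vector $h$ in a $k$-dimensional subspace $U\subseteq\R^m$ is a sum of at most $k$ support-minimal vectors $g\in U$, each of which has $g_i$ between $0$ and $h_i$ for all $i$. If $U=U(x,y)$, then these vectors are circuits of $P$.

\begin{proof}[Proof of Lemma~\ref{lem:approach}]
Let $k:=\nu(x,y)$, which we may assume to be positive. Set $z:=(1-1/\rho)y+x/\rho\in P$. Then $x\le\rho z$ and $2kz\le u$. Coordinates with $z_i=0$ vanish on all of $x+U(x,y)$, and we ignore them. For the current point $w$, let
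\[
B:=\{i:w_i>2kz_i\}\qquad\text{and}\qquad\Phi:=\sum_{i\in B}\frac{w_i-z_i}{z_i}.
\]
We stop when $B=\emptyset$. Otherwise $\Phi\ge1$, and a conformal decomposition of $z-w$ contains a circuit $g\in U(x,y)$ with $-\sum_{i\in B}g_i/z_i\ge\Phi/k$. We take the circuit step to $w+\alpha g$.

Since $w+g\ge\min\{w,z\}\ge0$, we have $\alpha\ge1$. Since $w+\alpha g\ge0$, we have $\alpha\Phi/k\le\sum_{i\in B}w_i/z_i\le2\Phi$, and thus $\alpha\le2k$. A coordinate with $w_i\ge z_i$ does not increase. Any other coordinate ends at a value of at most $w_i+\alpha(z_i-w_i)\le2kz_i$. Hence no coordinate enters $B$, and the bound $w\le\max\{x,u\}$ is maintained.

For $i\in B$ we have $w_i+\alpha g_i\le w_i+g_i$ and $w_i+g_i\ge z_i$. So the new value of $\Phi$ is at most
\[
\sum_{i\in B}\frac{w_i+g_i-z_i}{z_i}\le\Bigl(1-\frac1k\Bigr)\Phi.
\]
Initially $\Phi\le m\rho$, so the walk stops after $O(k\log(m\rho))$ steps.
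\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
We aim at the infeasible point $\bar y:=y+(y-x)/(2R)$. Let $J:=\{i:\bar y_i<0\}$ and $s:=\max\{-\bar y,0\}$. No coordinate in $J$ is settled for $(x,y)$, and in particular $x_i>0$ for all $i\in J$. Moreover, $\bar y_j\le2y_j-x_j/(2R)\le-x_j/(4R)$. Hence $j\in J$ and $x_j+s_j\le5Rs_j$.

Apply Lemma~\ref{lem:approach} with $\rho=20mR$ to the points $x+s$ and $\bar y+s$ of the polytope $(x+s+W)\cap\R^m_{\ge0}$. Translate the resulting walk by $-s$. This gives a polygonal path that starts at $x$ and follows circuits in $U(x,y)$. At its end, coordinate $j$ is at most $2m\cdot5Rs_j/\rho-s_j<0$.

We follow this path up to the first point $x'$ at which a coordinate in $J$ vanishes. Up to this point, the path stays in $P$. Every earlier step ends when a decreasing coordinate outside $J$ reaches zero, and the last step ends when a decreasing coordinate in $J$ reaches zero. So we have a circuit walk in $P$ that satisfies~(ii).

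If $i$ is settled for $(x,y)$, then $s_i=0$ and $\bar y_i\le2y_i$. Along the whole path, coordinate $i$ is therefore at most $\max\{x_i,\,2m(2y_i+x_i/\rho)\}\le Ry_i$. This proves~(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
If $c^a_j=0$, there is nothing to prove. So we may assume that $c^a_j=1$.

The centroids $c^l$ form a martingale. Indeed, if $F_l$ has dimension $n$, then the pyramid with base $F_{l+1}$ and apex $c^l$ has centroid $(c^l+nc^{l+1})/(n+1)$, and the volume-weighted average of these centroids is $c^l$.

Let $r:=\dim F_a$. Let $(\xi_0,\dots,\xi_r)$ be uniformly distributed on the standard simplex, independently of the flag. Then $X:=\sum_{l=0}^r\xi_lc^{a+l}$ is uniformly distributed on $F_a$. The variable $X':=\sum_{l<q}\xi_lc^{a+l}_j$ has expectation $q/(r+1)\le1/40$. Thus $X'>1/10$ with probability at most $1/4$.

Suppose that $c^l_j<m^{-2}$ for some $l$ with $a\le l\le a+q$. By~\eqref{eq:centroid}, we then have $c^{l'}_j\le1/m$ for all $l'\ge a+q$, and so $X_j\le X'+1/m$. Hence $X'>1/10$ or $X_j<1/6$. It remains to show that $\Pr[X_j<1/6]\le1/4$.

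By the Brunn--Minkowski inequality, the function $G(s):=\Pr[X_j\ge s]$ is log-concave, and $G(0)=1$. If we had $G(1/6)\le3/4$, then $G(s)\le(3/4)^{6s}$ for all $s\ge1/6$. This would give the contradiction
\[
1=\mathbb{E}[X_j]=\int_0^\infty G(s)\,ds\le\frac16+\frac1{6\ln(4/3)}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:singular}]
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of the matrix with rows $b_1,\dots,b_n$. Set $s:=\lceil n/2\rceil$, and let $Z$ be the span of the first $s$ right singular vectors. Then $\sigma_s\|\pi_Zg\|\le\sqrt n\max_i|\ip{b_i}{g}|$. It therefore suffices to show that $\sigma_s\ge\theta^2/2$, and we may assume that $\sigma_s\le1$.

We have $\sum_i\sigma_i^2\le n$, and $\sigma_i\le2^{\sigma_i^2/2}$ for every $i$. Hence $\sigma_1\cdots\sigma_{s-1}\le2^{n/2}$. At least $n/2$ singular values remain, and each of them is at most $\sigma_s$. Thus $\theta^n\le\sigma_1\cdots\sigma_n\le(2\sigma_s)^{n/2}$, as required.
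\end{proof}

\begin{thebibliography}{DKNV24}

\bibitem[BDF16]{BDF16}
S.~Borgwardt, J.~A. De~Loera, and E.~Finhold.
Edges versus circuits: a hierarchy of diameters in polyhedra.
\emph{Advances in Geometry} 16 (2016).

\bibitem[BFH15]{BFH15}
S.~Borgwardt, E.~Finhold, and R.~Hemmecke.
On the circuit diameter of dual transportation polyhedra.
\emph{SIAM Journal on Discrete Mathematics} 29 (2015).

\bibitem[BNS25]{BNS25}
A.~E. Black, C.~N\"obel, and R.~Steiner.
Short circuit walks in fixed dimension.
arXiv preprint, October 2025.

\bibitem[DKK26]{DKK26}
D.~Dadush, S.~Kober, and Z.~K. Koh.
On circuit diameter and straight line complexity.
arXiv:2602.05699, 2026.

\bibitem[DKNV24]{DKNV24}
D.~Dadush, Z.~K. Koh, B.~Natura, and L.~A. V\'egh.
On circuit diameter bounds via circuit imbalances.
\emph{Mathematical Programming} 206 (2024).

\bibitem[DKS22]{DKS22}
J.~A. De~Loera, S.~Kafer, and L.~Sanit\`a.
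Pivot rules for circuit-augmentation algorithms in linear optimization.
\emph{SIAM Journal on Optimization} 32 (2022).

\bibitem[DR50]{DR50}
A.~Dvoretzky and C.~A. Rogers.
Absolute and unconditional convergence in normed linear spaces.
\emph{Proceedings of the National Academy of Sciences} 36 (1950).

\bibitem[Joh48]{Joh48}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, Interscience, 1948.

\bibitem[Led01]{Led01}
M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem[Nat26]{Nat26}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem[Roc69]{Roc69}
R.~T. Rockafellar.
The elementary vectors of a subspace of $\R^N$.
In \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969.

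\bibitem[Rot17]{Rot17}
T.~Rothvoss.
Constructive discrepancy minimization for convex sets.
\emph{SIAM Journal on Computing} 46 (2017).

\bibitem[San12]{San12}
F.~Santos.
A counterexample to the Hirsch conjecture.
\emph{Annals of Mathematics} 176 (2012).

\end{thebibliography}

\end{document}
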